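# Unavoidable Local Structure: Lower Bounds on the Largest Order-Preserving Submatrix

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the order-preserving submatrices (OPSMs) that occur in every matrix whose rows are permutations. Ben-Dor, Chor, Karp and Yakhini judge an OPSM by a union bound for matrices with independent random rows. We ask how much smaller the largest OPSM can be in any other matrix.

For large $k$, we prove that every matrix with at least $2^{k^6}$ rows and $2^{k^{53}}$ columns contains an OPSM with $k$ rows and $2^k$ columns. Earlier results need a doubly exponential number of rows or columns. The union bound shows that a square matrix needs side $2^{\Omega(k^2)}$, so it is optimal up to a polynomial in the exponent. Many rows are essential: with $2^{\lfloor k/2\rfloor}$ rows, doubly exponentially many columns are required.

We also treat two regimes with few rows. For fixed width $s\ge3$, the number of columns that forces an OPSM on a fraction $\alpha$ of the rows changes its growth type exactly at $\alpha=1/s!$, $2^{-\lceil\log_2 s\rceil}$ and $1/2$. For fixed $k$ and a sufficiently large constant number of rows, we determine the exponent of the unavoidable width within a factor $O(k^2)$.

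## 1. INTRODUCTION

An expression matrix records the levels of many genes in many tissues. Ben-Dor et al. [3] proposed searching it for a set of genes that all rank some set of tissues in the same way. They regard such a pattern as significant if it is unlikely to appear when the rows are independent random permutations. Genes are not independent, so it is natural to ask how much this standard depends on the null model. A pattern size that occurs in every matrix is insignificant under every null model.

The guarantee noted in [3] is that some two columns are ordered alike by half of the rows. Wider patterns have been studied as common subsequences of permutations. Among any three permutations of $m$ letters, two share a subsequence of length $m^{1/3}$ [2]. This is tight up to a constant factor for any fixed number of permutations [1]. Bukh and Zhou [4, Theorem 24] showed that among $2k-1$ permutations, some $k$ share a subsequence of length $m^{1/\binom{2k-1}{k}}$; see also [6, 10].

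The closest earlier work is that of Çiçeksiz, Jin, Räty and Tomon [5]. They show that $O(s^2)$ rows and $2^{\mathrm{poly}(s)}$ columns force an $s$-by-$s$ submatrix with monotone rows. They also show that with $\lfloor s^2/6\rfloor$ rows, doubly exponentially many columns are needed.

To force an OPSM with $k$ rows and $s$ columns, these results need a matrix whose size is doubly exponential in $k$ or exponential in $s$. The same holds for the pigeonhole argument, which uses $k\cdot s!$ rows. Random matrices give an obstruction only up to size $s^{O(k)}$. In this work we show that size $2^{\mathrm{poly}(k,\log s)}$ always suffices.

## 2. GOAL OF THE PAPER

Throughout, $D$ is an $n$-by-$m$ matrix whose rows are permutations of $\{1,\dots,m\}$, and logarithms are to base 2. A *$k$-by-$s$ OPSM* consists of $k$ distinct rows and a sequence of $s$ columns along which each of these rows increases. Our main result is the following.

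**THEOREM 2.1.** *There is a constant $k_0$ such that, for $k\ge k_0$, every matrix with $n\ge2^{k^6}$ and $m\ge2^{k^{53}}$ contains a $k$-by-$2^k$ OPSM.*

Let $N(k,s)$ be the least $N$ such that every $N$-by-$N$ matrix contains a $k$-by-$s$ OPSM. In [3], the probability that a random matrix contains one is bounded by a quantity $U(s,k)$, which satisfies
$$U(s,k)\le m^s\binom nk (s!)^{-k}.$$
If $s\ge k\ge3$ and $n=m<(s/e)^{k/2}$, the right side is less than 1. Applying Theorem 2.1 with $\max(k,\lceil\log s\rceil)$ in place of $k$ gives a bound in the other direction.

**COROLLARY 2.2.** *For $s\ge k\ge k_0$,*
$$\tfrac k2\log(s/e)\;\le\;\log N(k,s)\;\le\;\max(k,\lceil\log s\rceil)^{53}.$$

In particular, every matrix with $n\ge m$ and $m$ large has an OPSM with $(\log m)^{c}$ rows and $2^{(\log m)^{c}}$ columns, for an absolute constant $c>0$. For square matrices and this width, the earlier bounds give $O(\log\log m)$ rows. We have not optimized the exponents.

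### 2.1 Organization

Section 3 shows that Theorem 2.1 needs exponentially many rows. Section 4 introduces the random experiment used in the proof, and Section 5 proves the theorem. Section 6 treats fixed $k$ and fixed $s$. Section 7 lists what remains open.

## 3. FEW ROWS ARE NOT ENOUGH

The following matrices are standard; see [1, 5]. A *lexicographic matrix* has column set $\{0,1\}^d$, and each row has a vector of $d$ signs. To compare two columns, a row looks at the first position where they differ. It ranks the column with a 0 lower if its sign there is $+$, and higher otherwise. Table 1 gives an example.

| signs \ column | 00 | 01 | 10 | 11 |
|---|---|---|---|---|
| + + | 1 | 2 | 3 | 4 |
| + − | 2 | 1 | 4 | 3 |
| − + | 3 | 4 | 1 | 2 |
| − − | 4 | 3 | 2 | 1 |

**Table 1: A lexicographic matrix with no 2-by-3 OPSM.**

**LEMMA 3.1.** *If the signs of a set of rows all agree in exactly $a$ positions, then an OPSM on these rows has at most $2^a$ columns.*

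PROOF. Two columns of the OPSM are compared in the same way by all of its rows. So they first differ in one of the $a$ positions, and restriction to those positions is injective. ∎

**THEOREM 3.2.** *For $k\ge4$ there is a matrix with $2^{\lfloor k/2\rfloor}$ rows and $2^{2^{\lfloor k/2\rfloor-2}}$ columns that has no $k$-by-$2^k$ OPSM.*

PROOF. Take $d=2^{\lfloor k/2\rfloor-2}$ and choose all signs independently and uniformly. The probability that some $k$ rows agree in some $k$ positions is at most $(nd\,2^{1-k})^k<1$. Now apply Lemma 3.1. ∎

## 4. THE STOCHASTIC MODEL

In Sections 4 and 5, $k$ is sufficiently large and $D$ is a fixed matrix with $n\ge2^{k^6}$ and $m\ge2^{k^{53}}$. We assume for a contradiction that **$D$ has no $k$-by-$2^k$ OPSM**. All randomness comes from sampling rows and columns of $D$. The parameters are
$$w=k^2,\quad Q=k^4,\quad K=k^5,\quad J=k^{14},\quad B=k^{15},$$
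$$\eta=k^{-2},\qquad \rho=k^{-9},\qquad \delta=k^{-12}.$$

We write $H$ for entropy and $I$ for mutual information. Distance between distributions means total variation distance. By Pinsker's inequality it is at most the square root of the relative entropy.

**Sources.** A *source* consists of a random column $X$ and, for each possible value $x$ of $X$, a distribution $P_x$ on the rows. A *draw* is a row sampled from $P_X$. Unless stated otherwise, draws are independent of each other and of everything else, given $X$.

- The *weight* of the source is $\log(n\max_{x,i}P_x(i))$.
- Its *peak* is $\max_x\Pr[X=x]$.
- We write $\nu$ for the joint law of $k$ draws.

For a $k$-tuple $S$ of rows, let $C(S)$ be the set of possible values $x$ of $X$ such that $P_x(i)>0$ for all $i\in S$. Let $v(S)$ be the logarithm of the length of a longest sequence in $C(S)$ that increases in every row of $S$. If $C(S)$ is empty or $S$ repeats a row, put $v(S)=0$ instead. Our assumption gives $0\le v(S)<k$. The *value* of the source is
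$$V=\mathbb E_{S\sim\nu}\,v(S).$$
We will find a source whose value is at least $k$, which is the contradiction.

**Observations.** An *observation* is a finite random variable $M$ jointly distributed with $X$. Conditioning the law of $X$ on $M$, and keeping the distributions $P_x$, gives a new source with value $V_M$. Conditioning does not increase the weight or enlarge any set $C(S)$. Also, $\nu$ is the average of the conditioned laws. Hence
$$V\ge\mathbb E\,V_M.\tag{1}$$

**Gradings.** A *grading* assigns to every row $i$ a map $c_i$ from the columns to $\{1,\dots,Q\}$ that is nondecreasing in the order of that row. A *graded draw* is a pair $(R,c_R(X))$, where $R$ is a draw.

For a row $i$ with $\Pr[R=i]>0$, let $q_i$ be the law of $c_i(X)$ given $R=i$. Such a row is *settled at grade $g$* if $q_i(g)>1-2\delta$. Rows of probability zero are not settled.

Take $B$ graded draws $(R_b,g_b)$. The *resampled* experiment keeps the rows and replaces each grade independently by a sample from $q_{R_b}$. The relative entropy of the real experiment with respect to the resampled one is
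$$\Delta=\sum_{b=1}^B H(g_b\mid R_b)-H(g_1,\dots,g_B\mid R_1,\dots,R_B).\tag{2}$$

A source is *free* if it has a grading for which $\Delta\le\eta^2$ and a draw is settled with probability at most $1/(8k)$.

## 5. GROWING THE SUBMATRIX

A free source behaves like a random matrix. We can cut almost every row into a lower and an upper part, and the same tuples of rows remain usable in both parts. This increases the value (Lemma 5.1).

We then show that a short observation makes a source free with probability at least $1/2$ (Lemma 5.2). Otherwise the rows behave as in a lexicographic matrix for many rounds, and rows with matching signs give a large OPSM directly.

### 5.1 Splitting a Free Source

**LEMMA 5.1.** *Consider a free source of weight at most $w$ and value $V$. There are two sources with values $V^0,V^1$ such that*
$$V\ge\tfrac12(V^0+V^1)+\tfrac12.$$
*Each has at most twice the original peak, and its weight exceeds the original weight by at most $17\log k$.*

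PROOF. Fix a grading that shows the source to be free. For each unsettled row $i$ of positive probability, take the least $g$ with $q_i(\{1,\dots,g\})\ge\delta$. Call the grades up to $g$ *side 0* and the others *side 1*. Since $q_i(g)\le1-2\delta$, both sides have $q_i$-probability at least $\delta$.

Fix $\beta\in\{0,1\}$. Accept a graded draw $(i,g)$ with probability
$$A(i,g)=\begin{cases}\delta&\text{if $i$ is settled,}\\ \delta/q_i(\text{side }\beta)&\text{if $i$ is unsettled and $g$ is on side }\beta,\\ 0&\text{otherwise.}\end{cases}$$
Apply this rule independently to $B$ graded draws. Output the first $k$ accepted rows, or fail if there are fewer than $k$.

In the resampled experiment the acceptances are independent coins of bias $\delta$, and they are independent of the rows. Their expected number is $B\delta=k^3$, so by Chebyshev's inequality the failure probability is at most $\eta$. Given success, the output has law $\nu$. By Pinsker's inequality, the real experiment therefore fails with probability at most $2\eta$, and its output is within distance $2\eta$ of $\nu$.

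Put $a(x)=\sum_iP_x(i)A(i,c_i(x))$. Let $E$ be the event that the real experiment succeeds and $a(X)\ge\eta/B$. When $a(X)<\eta/B$, success has probability at most $\eta$. Thus $\Pr[E]\ge1-3\eta$.

Define source $\beta$ by conditioning $X$ on $E$ and setting
$$P^\beta_x(i)=P_x(i)A(i,c_i(x))/a(x).$$
The peak at most doubles, and the weight grows by at most $\log(B/\eta)=17\log k$. Given $E$ and $X=x$, the output consists of $k$ independent samples from $P_x^\beta$. So $\nu^\beta$ is the law of the output given $E$, and it is within distance $5\eta$ of $\nu$.

For every $S$ we have $C^\beta(S)\subseteq C(S)$, and hence $v(S)\ge\frac12(v^0(S)+v^1(S))$. Now suppose that the rows of $S$ are distinct and unsettled, and that $\nu^0(S)$ and $\nu^1(S)$ are both positive. Then $C^0(S)$ and $C^1(S)$ are nonempty, and the first precedes the second in every row of $S$. Concatenating increasing sequences gives
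$$v(S)\ge\log\bigl(2^{v^0(S)}+2^{v^1(S)}\bigr)\ge1+\tfrac12\bigl(v^0(S)+v^1(S)\bigr).$$
Under $\nu$, these conditions hold with probability at least $1-k^22^w/n-\frac18-10\eta$. Finally, $\mathbb E_\nu v^\beta\ge V^\beta-5\eta k$. Taking expectations proves the lemma for large $k$. ∎

### 5.2 Rounds of Observation

**LEMMA 5.2.** *Consider a source of weight at most $w$ and peak $\pi\le2^{-3k^{51}}$. There is an observation such that the conditioned source is free with probability at least $1/2$ and has expected peak at most $2^{2k^{51}}\pi$.*

The proof occupies Sections 5.2 to 5.5. We define observations $M_t=(Y_1,\dots,Y_t)$ for $t\le J$. Given $M_{t-1}$, round $t$ has two steps.

1. Grade each row $i$ of positive conditional probability by quantiles:
$$c^t_i(x)=\max\Bigl(1,\ \bigl\lceil Q\cdot\Pr\bigl[D[i,X]\le D[i,x]\bigm|M_{t-1},R=i\bigr]\bigr\rceil\Bigr).$$
Give the other rows a constant grade.

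2. In the source conditioned on the given value of $M_{t-1}$, let $h(a)$ be the entropy of $c^t_R(X)$ given $R$ and $a$ further graded draws. This function is nonincreasing and takes values in $[0,\log Q]$. So some multiple $a<k^{20}B$ of $B$ satisfies
$$h(a)-h(a+B)\le k^{-20}\log Q.$$
Take the least such $a$, and let $Y_t$ consist of $a$ graded draws.

Step 2 is the known pinning argument for reducing correlations [11, 12].

Let $\Delta_t$ be the quantity (2) for the grading $c^t$ and the source conditioned on $M_t$. Expand the last term of (2) by the chain rule. After averaging over $Y_t$, each of the resulting $B$ terms is at least $h(a+B)$, and each term of the first sum equals $h(a)$. Therefore
$$\mathbb E\,\Delta_t\le Bk^{-20}\log Q\le\eta^2/4.\tag{3}$$

Next we bound the peaks. A value $z$ of $M_t$ consists of $L(z)\le Jk^{20}B=k^{49}$ graded draws, and $\Pr[M_t=z\mid X=x]\le(2^w/n)^{L(z)}$. The length of each round is determined by the earlier rounds, so $\sum_z(nQ)^{-L(z)}\le1$. Consequently
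$$\mathbb E\max_x\Pr[X=x\mid M_t]=\sum_z\max_x\Pr[X=x,M_t=z]\le\pi(2^wQ)^{k^{49}}\le2^{2k^{51}}\pi.$$

Let $\mu_t=\max_x\Pr[X=x\mid M_{t-1},R]$, where $R$ is a fresh draw. The same calculation with one more draw gives $\mathbb E\mu_t\le2^{-k^{51}}$. By the choice of grading,
$$\Pr[c^t_R(X)=g\mid M_{t-1},R]\le1/Q+\mu_t\quad\text{for every }g.\tag{4}$$

Every $M_t$ meets the requirement on the peak. Suppose, then, that for every $t$ the source conditioned on $M_t$ is free with probability less than $1/2$. We derive a contradiction.

Say that a row is *settled in round $t$* if it is settled for the grading $c^t$ and the source conditioned on $M_t$. By (3), we have $\Delta_t\le\eta^2$ with probability at least $3/4$. So with probability at least $1/4$, we have $\Delta_t\le\eta^2$ although the source is not free. Hence
$$\Pr[R\text{ is settled in round }t]\ge\frac1{32k}\qquad(1\le t\le J).\tag{5}$$

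### 5.3 Types of Rows

For every $t$, use fresh randomness to sample an alternative outcome $Y'_t$ from the law of $Y_t$ given $M_{t-1}$. Toss a fair coin $\beta_t$, and list the two outcomes as $(Y^0_t,Y^1_t)$ so that $Y_t^{\beta_t}=Y_t$.

Let $F_t$ consist of the pairs from rounds $1,\dots,t$ and the coins from rounds $1,\dots,t-1$. Then $F_t$ determines $M_{t-1}$ and $c^t$. Given the earlier pairs and coins, $Y_t$ and $Y_t'$ are independent and identically distributed. So $\beta_t$ is still a fair coin given $F_t$.

We define the *type* $\tau_t(i)\in\{+,-,0\}$ of row $i$, which is a function of $F_t$. Suppose that $i$ is settled at grade $g^0$ when round $t$ has outcome $Y_t^0$, and at grade $g^1$ when it has outcome $Y_t^1$. Its type is $+$ if $g^0<g^1$ and $-$ if $g^0>g^1$. In every other case its type is 0.

Put $p_t=\Pr[\tau_t(R)\ne0]$. We claim that
$$\sum_{t=1}^Jp_t\ge Jk^{-3}.\tag{6}$$

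Condition on $M_{t-1}$ and $R$. Let $a_g$ be the probability that $R$ is settled at grade $g$ in round $t$. By (4),
$$a_g\le\frac{1/Q+\mu_t}{1-2\delta}\le 2/Q+2\mu_t.$$
Two independent outcomes from the law of $Y_t$ given $(M_{t-1},R)$ settle $R$ at different grades with probability
$$\Bigl(\sum_g a_g\Bigr)^2-\sum_g a_g^2\ \ge\ \Bigl(\sum_g a_g\Bigr)^2-2/Q-2\mu_t.$$

The actual alternative $Y'_t$ is sampled without conditioning on $R$. By Pinsker's inequality, this changes the probability by at most $\sqrt{I(R;Y_t\mid M_{t-1})}$ on average. Using (5) and Jensen's inequality, we get
$$p_t\ge(32k)^{-2}-2/Q-2\,\mathbb E\mu_t-\sqrt{I(R;Y_t\mid M_{t-1})}.$$
The mutual informations sum to $I(R;M_J)\le I(R;X)\le w$. So the square roots have average at most $\sqrt{w/J}=k^{-6}$, and (6) follows.

### 5.4 Replicas

Let $W$ denote $X$ together with all the pairs and coins. Independently of $W$, *mark* each round independently with probability $\rho$, and let $T$ be the set of marked rounds.

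Sample $R_1$ from $P_X$. Then sample $R_2,R_3,\dots$ independently from $P_X$, conditioned on having the same type as $R_1$ in every marked round. We call these rows *replicas*. This step is in the spirit of dependent random choice [9].

Equivalently, we first choose a class of rows with a common type vector on $T$, according to its $P_X$-probability, and then sample independently within it. Given $W$ and $T$, the replicas are therefore exchangeable, and each has law $P_X$.

Write $S=(R_1,\dots,R_k)$ and $Z=(R_1,\dots,R_K)$. We need to show that $S$ says little about $\beta_t$, even when round $t$ is marked. To do so we compare it with the longer tuple $Z$ when round $t$ is unmarked. Define
$$d_t=1-H(\beta_t\mid F_t,T,S)\quad\text{in the experiment conditioned on }t\in T,$$
$$e_t=1-H(\beta_t\mid F_t,T,Z)\quad\text{in the experiment conditioned on }t\notin T.$$

There are at most $3^{|T|}$ classes. So given $W$, $T$ and the class, each replica has entropy at least $\log n-w-\rho J\log3$, and the replicas are independent. Since $H(Z\mid T)\le K\log n$, the chain rule gives
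$$(1-\rho)\sum_te_t\le\sum_tI(\beta_t;Z\mid F_t,T)\le I(W;Z\mid T)\le K(w+2\rho J).$$
Hence $\sum_te_t\le5Jk^{-4}$.

Now fix $t$, and take replicas for a set $T_0$ that does not contain $t$. Those whose type in round $t$ equals $\tau_t(R_1)$ form a sequence of replicas for $T_0\cup\{t\}$. Let $S$ consist of the first $k$ of them.

In this coupling, $S$ is determined by $(F_t,Z)$ unless fewer than $k$ entries of $Z$ have type $\tau_t(R_1)$. This exceptional event is also determined by $(F_t,Z)$. At most $3k$ entries of $Z$ have a type that occurs fewer than $k$ times. By exchangeability, the event has probability at most $3k/K$. It follows that
$$H(\beta_t\mid F_t,S)\ge H(\beta_t\mid F_t,S,Z)\ge H(\beta_t\mid F_t,Z)-3k/K.$$
Averaging over $T_0$ gives $d_t\le e_t+3k^{-4}$, and so
$$\sum_td_t\le8Jk^{-4}.\tag{7}$$

### 5.5 Counting Columns

Call round $t$ *active* if $t\in T$ and $\tau_t(R_1)\ne0$. Its indicator $\chi_t$ is a function of $(F_t,T,S)$. For a random variable $\Lambda$, let $H_t[\Lambda]$ be the entropy of $\beta_t$ given the realized value of $\Lambda$. This is a random variable in $[0,1]$. By (6) and (7),
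$$\sum_t\mathbb E\bigl(\chi_tH_t[F_t,T,S]\bigr)\ge\rho\sum_t(p_t-d_t)\ge k^2/2.\tag{8}$$

Let $G$ be the indicator of the event that both of the following hold:

- The rows of $S$ are distinct.
- Whenever a row $i\in S$ is settled at grade $g$ in a marked round $t$, we have $c_i^t(X)=g$.

Given $T$, two specified replicas coincide with probability at most $3^{|T|}2^w/n$. A specified replica violates the second condition in a specified round with probability at most $2\delta$. Also $\mathbb E|T|^2\le2k^{10}$ and $\mathbb E\,3^{|T|}=(1+2\rho)^J\le e^{2k^5}$. Thus
$$\mathbb E\bigl((1-G)|T|\bigr)\le4\delta k^{11}+Jk^2e^{2k^5}2^w/n\le1.$$

The chain rule gives $\sum_tI(\beta_t;G\mid F_t,T,S)\le H(G)\le1$. So adding $G$ to the conditioning in (8) costs at most 1. By the last display, discarding the outcomes with $G=0$ also costs at most 1. Therefore
$$\sum_t\mathbb E\bigl(G\chi_tH_t[F_t,T,S,G]\bigr)\ge k^2/2-2.\tag{9}$$

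Condition now on $T$, on $S$ and on $G=1$. For a history $f$ of pairs and coins, consider the values of $X$ that remain possible. Let $\ell(f)\ge1$ be the length of a longest sequence of such columns that increases in every row of $S$. Extending the history cannot increase $\ell$.

Suppose that round $t$ is active at $F_t=f$, and that both values of $\beta_t$ are possible. Since $G=1$, the coin $\beta_t$ determines the grade of $X$ in each row of $S$. These rows have the same nonzero type. So the columns possible under one value of the coin precede those possible under the other, in the same direction in all $k$ rows. Hence $\ell(f)\ge\ell(f,0)+\ell(f,1)$.

For any probability vector $(r_0,r_1)$, concavity of the logarithm gives
$$\log(\ell_0+\ell_1)\ge H(r_0,r_1)+r_0\log\ell_0+r_1\log\ell_1.$$
In every round, active or not, we therefore have
$$\log\ell(F_t)\ge\chi_tH_t[F_t,T,S,G]+\mathbb E\bigl(\log\ell(F_t,\beta_t)\bigm|F_t\bigr).$$

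Take expectations and sum over $t$, using $\ell(F_t,\beta_t)\ge\ell(F_{t+1})$. The rows of $S$ are distinct, so $\log\ell<k$ throughout. Averaging over $T$ and $S$, we find that the left side of (9) is at most $k$. This contradicts (9) and proves Lemma 5.2. ∎

### 5.6 Proof of Theorem 2.1

For $0\le r\le8k$, say that a source is of *stage $r$* if its weight is at most $17r\log k$ and its peak is at most $2^{3rk^{51}}/m$. For large $k$, all such sources satisfy the hypotheses of Lemma 5.2. The source in which $X$ and all the $P_x$ are uniform is of every stage. Let $V_r$ be the infimum of the values of the sources of stage $r$. Then $0\le V_r<k$.

Take a source of stage $r<8k$ and condition it on the observation from Lemma 5.2. By Markov's inequality, with probability at least $1-\eta$ the peak grows by a factor of at most $2^{2k^{51}}/\eta$. In that case the conditioned source is of stage $r+1$. If it is also free, the two sources from Lemma 5.1 are of stage $r+1$ as well. By (1),
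$$V_r\ge(1-\eta)V_{r+1}+\tfrac12\bigl(\tfrac12-\eta\bigr)\ge V_{r+1}+\tfrac18.$$
Hence $V_0\ge k$, a contradiction. ∎

## 6. RESULTS FOR FIXED SUPPORT OR FIXED WIDTH

When the number of rows is small, lexicographic matrices are close to extremal. We first fix $k$.

Let $b(k)$ be the least number of edges in a $k$-uniform hypergraph in which every 2-coloring of the vertices has a monochromatic edge. Erdős [7] proved that $b(k)=O(k^22^k)$.

**THEOREM 6.1.** *Let $k\ge2$. If $n\ge k\,b(k)$, every $n$-by-$m$ matrix has an OPSM with $k$ rows and at least $m^{1/b(k)}$ columns. For fixed $n\ge k$ and $m\to\infty$, there are matrices in which every OPSM with $k$ rows has $O(m^{2^{1-k}})$ columns.*

PROOF. We extend the labeling argument of [13, 2]. Place a hypergraph attaining $b(k)$ on the rows. For each edge $S$, label column $x$ by the length of a longest sequence that ends at $x$ and increases in all rows of $S$.

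Two distinct columns 2-color the rows according to which of them comes first. Some edge is monochromatic, and it gives the two columns different labels. If all labels are at most $q$, it follows that $m\le q^{b(k)}$.

For the second statement, take $m$ columns of a lexicographic matrix with $d=\lceil\log m\rceil$. Let its positions cycle through all $2^n$ assignments of signs to the rows. Any $k$ rows agree in at most $2^{1-k}d+2^n$ positions, and Lemma 3.1 applies. ∎

A larger constant number of rows thus raises the exponent $\Theta(\sqrt k\,4^{-k})$ of [4] to $\Omega(k^{-2}2^{-k})$, and the base 2 is optimal. For $k=3$, the Fano plane gives $m^{1/7}$ from seven rows, where [4] gives $m^{1/10}$ from five.

We next fix the width. The following theorem extends the remark in [3] about two columns. It also locates exactly, for fixed $s$, the kind of transition that [5] found within a constant factor for square submatrices.

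**THEOREM 6.2.** *Fix $s\ge3$ and $0<\alpha\le1$, and put $j=\lceil\log s\rceil$. Let $m^*(n)$ be the least $m$ such that every $n$-by-$m$ matrix has an OPSM with $s$ columns and at least $\alpha n$ rows. For large $n$,*
$$m^*(n)=\begin{cases}s&\text{if }\alpha\le1/s!,\\ 2^{\Theta(n)}&\text{if }1/s!<\alpha<2^{-j},\\ 2^{2^{\Theta(n)}}&\text{if }2^{-j}<\alpha\le1/2,\\ \infty&\text{if }\alpha>1/2.\end{cases}$$

PROOF. The first case is the pigeonhole principle. For the last, make $\lfloor n/2\rfloor$ rows increasing and the others decreasing.

For $\alpha>1/s!$, Hoeffding's inequality shows that a random matrix has the required OPSM with probability at most $m^se^{-2(\alpha-1/s!)^2n}$. So $m^*(n)\ge2^{\Omega(n)}$.

For $\alpha>2^{-j}$, take a lexicographic matrix with random signs. By Lemma 3.1, the OPSM requires $\alpha n$ rows with a common sign pattern on some $j$ positions. This has probability at most $(2d)^je^{-2(\alpha-2^{-j})^2n}$, which is less than 1 for some $d=2^{\Omega(n)}$.

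For $\alpha\le1/2$, recall that $q^2$ distinct numbers contain a monotone subsequence of length $q$ [8]. Applying this once per row, we find among $s^{2^n}$ columns $s$ on which every row is monotone. At least half of the rows have the same direction.

For $\alpha<2^{-j}$, choose a constant $q$ so that $\varepsilon=3/\log(q/2)<2^{-j}-\alpha$. A single column is an OPSM on all $n$ rows. Apply the lemma of Appendix I $j$ times. Then any $q^{jn}$ columns contain an OPSM with $2^j$ columns and at least $(2^{-j}-\varepsilon)n$ rows. ∎

## 7. CONCLUDING REMARKS

For square matrices and $s\ge k\ge k_0$, no choice of matrix or null model improves the bound on $\log N(k,s)$ obtained from [3] by more than a polynomial. With few rows, lexicographic matrices improve it exponentially. These statements are asymptotic. They give no useful numerical bound for the data sizes in [3], and no efficient search algorithm.

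We have not determined the polynomial in Corollary 2.2. The main open question is whether $N(k,s)\le s^{O(k)}$, which would make random matrices extremal up to a constant in the exponent. Our proof does not give even $s^{\mathrm{poly}(k)}$. The factor $O(k^2)$ in Theorem 6.1 and the boundary case $\alpha=2^{-j}$ of Theorem 6.2 also remain open.

## Appendix I: Doubling the Width

**LEMMA.** *Let $q\ge4$ be an integer, let $\varepsilon=3/\log(q/2)$, and let $k>\varepsilon n$. Suppose that every $m_0$ columns of $D$ contain an OPSM with $s$ columns and at least $k$ rows. Then every $q^nm_0$ columns contain an OPSM with $2s$ columns and at least $(k-\varepsilon n)/2$ rows.*

PROOF. Split the columns into $q$ equal parts that are consecutive in the order of row 1. Split each part in the same way by row 2, and continue through row $n$. The final parts have size $m_0$ and are indexed by vectors $u\in\{1,\dots,q\}^n$. Choose an OPSM in each. By the pigeonhole principle, there is a set $\mathcal A$ of at least $q^n2^{-n}$ indices whose OPSMs have the same rows.

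Choose $u$ and $v$ independently and uniformly from $\mathcal A$. Each part spans an interval of ranks in row $i$. Say that row $i$ *overlaps* if the intervals of the parts indexed by $u_{\le i}$ and $v_{\le i}$ intersect, and let $\theta_i$ be the probability of this event.

Given $u_{<i}$ and $v_{<i}$, we have two families of $q$ disjoint intervals. So at most $2q$ pairs $(u_i,v_i)$ give an overlap, and
$$H(u_i,v_i\mid u_{<i},v_{<i})\le1+\theta_i\log(2q)+(1-\theta_i)\,2\log q.$$
The left sides sum to $2\log|\mathcal A|\ge2n\log q-2n$. Therefore $\sum_i\theta_i\le\varepsilon n$.

Fix $u,v\in\mathcal A$ with at most $\varepsilon n$ overlapping rows. In each remaining row of their two OPSMs, one final part lies entirely before the other. Keep the rows with the more frequent direction and concatenate the two column sequences. ∎
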